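# The cost of unknown margins in estimating correlation-based measures of concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformed rank correlation is Pearson's correlation of two random variables after both are transformed to a symmetric distribution $G$ with unit variance. Koike and Hofert showed that, with known margins, the fourth moment of $G$ determines the worst variance of the canonical estimator. They asked what changes when only pseudo-samples are available. We study this question in terms of the minimax mean squared error over all copulas. For every $G$, we determine this risk up to a factor of order $\log n$, where $n$ is the sample size. A bounded fourth moment guarantees only the order $n^{-3/4}$, instead of $n^{-1}$, whichever estimator is used. The largest factor, over all $G$, by which unknown margins inflate the minimax risk is of exact order $n^{1/4}$. For unimodal $G$ this factor is bounded by an absolute constant. If the support of $G$ is not an interval, the order $n^{-1}$ is attainable if and only if the support is bounded. All upper bounds for unknown margins are achieved by the usual rank estimator.

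## 1. Introduction

Two continuous random variables are concordant when they tend to be large together and small together. This tendency depends only on their copula $C$, and a measure of concordance summarizes it by a number in $[-1,1]$.

We consider the $G$-transformed rank correlations
$$\kappa_G(C)=\mathbb E[G^{-1}(U)G^{-1}(V)],\qquad (U,V)\sim C,$$
where $G$ is symmetric about zero with variance one [9]. The uniform, symmetric two-point and normal distributions give Spearman's rho, Blomqvist's beta and van der Waerden's coefficient, respectively.

Koike and Hofert [11] proposed to choose $G$ by how accurately $\kappa_G$ can be estimated. Given a sample from $C$ itself, their canonical estimator averages the products $G^{-1}(U_i)G^{-1}(V_i)$. It is unbiased, and by [11, Proposition 2] its largest variance over all copulas is
$$\frac{\mathbb E_G[X^4]}{n}=\frac{1+\operatorname{Var}_G(X^2)}{n},\qquad X\sim G. \tag{1}$$
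Their criterion is to prefer a small fourth moment. A sample from $C$ is available only if the margins are known, and the case of unknown margins is left open in [11].

Earlier work on that case mostly concerns limit theorems for rank estimators. Asymptotic normality is proved in [14] under growth conditions on the score function $G^{-1}$ and its derivative. Discontinuous scores are treated in [13] under additional conditions on the underlying distribution, and unbounded scores are treated in [1] for smooth copulas. Unknown margins need not be harmful. Under certain positive dependence conditions, ranks give a smaller asymptotic variance than the plug-in estimator with known margins [5], and normal scores are semiparametrically efficient for Gaussian copulas [10]. For simple linear rank statistics, where only one variable is ranked, general variance and centering bounds are due to Hájek [6] and Hoeffding [8]. We know of no earlier minimax rates for $\kappa_G$ with general $G$.

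We keep the worst-case viewpoint of (1), drop the knowledge of the margins, and allow all estimators. Among distributions with $\operatorname{Var}_G(X^2)=v$, where $0\le v\le n-2$, the largest minimax risk then has exact order
$$\frac1n+\frac{v^{1/2}(1+v)^{1/4}}{n^{3/4}}. \tag{2}$$
Hence no estimator extends (1) to unknown margins, even up to a constant. The distributions attaining (2) depend on $n$, but fixed distributions with finite fourth moment come arbitrarily close to the exponent $3/4$. We also prove that unknown margins never cost more than a factor of order $n^{1/4}$, and that they cost only a constant factor when $G$ is unimodal.

The slow rate has a simple cause. An unknown quantile of the first variable can be located only up to a probability of order $h=n^{-1/2}$. If $G^{-1}$ jumps at that quantile, a fraction $h$ of the observations may receive a score that is wrong by a constant. The copula can pair these observations with the most extreme values of the second variable. A fourth-moment bound allows their scores to be of order $h^{-1/4}$, so the error is of order $h^{3/4}=n^{-3/8}$.

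Section 2 defines the risks, and Section 3 bounds them for arbitrary $G$. Section 4 derives the consequences for the fourth-moment criterion. Section 5 discusses limitations, and all proofs are collected in Section 6.

## 2. Transformed rank correlations and their minimax risks

Let $\mathcal C_2$ be the set of bivariate copulas. Let $\mathcal G$ be the set of distributions that are symmetric about zero and have variance one. These are the standardized concordance-inducing distributions of [9, 11]. No fourth moment is assumed.

Throughout, $n\ge64$. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$, and $A\asymp B$ if also $B\lesssim A$. A subscript $G$ allows the constants to depend on $G$. The $L^r$ norm of a random variable, or of a function on $(0,1)$, is denoted by $\|\cdot\|_r$. Functions on $(0,1)$ are extended by zero to $[1,\infty)$ unless stated otherwise.

For $G\in\mathcal G$ and $0<u<1$, put
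$$q(u)=\max\{G^{-1}(1-u),0\},\qquad J(u)=q(1-u)-q(u).$$
The function $q$ is nonincreasing and right-continuous, vanishes for $u\ge1/2$, and satisfies $2\int q^r=\mathbb E_G|X|^r$ for $r>0$. The score function $J$ equals $G^{-1}$ except possibly at its jumps, so $\kappa_G(C)=\mathbb E[J(U)J(V)]$.

**Definition 1 (Rank estimator).** Let $(R_i,S_i)$, $i=1,\dots,n$, be the componentwise ranks of an i.i.d. sample from a bivariate distribution with continuous margins. The rank estimator of $\kappa_G$ is
$$\tilde\kappa_G=\frac1n\sum_{i=1}^nJ(\hat U_i)J(\hat V_i),\qquad \hat U_i=\frac{R_i}{n+1},\quad \hat V_i=\frac{S_i}{n+1}.$$

This is the canonical estimator of [11] applied to the pseudo-sample.

**Definition 2 (Minimax risks).** The minimax risks with known and unknown margins are, respectively,
$$\mathcal R_n^0(G)=\inf_T\sup_{C\in\mathcal C_2}\mathbb E_C\{T-\kappa_G(C)\}^2,\qquad 
\mathcal R_n(G)=\inf_T\sup_H\mathbb E_H\{T-\kappa_G(C_H)\}^2.$$
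Here $T$ ranges over all measurable functions of $n$ i.i.d. observations, $H$ ranges over all bivariate distributions with continuous margins, and $C_H$ is the copula of $H$. The worst risk of the rank estimator is
$$\widetilde{\mathcal R}_n(G)=\sup_H\mathbb E_H\{\tilde\kappa_G-\kappa_G(C_H)\}^2 .$$

By definition, $\mathcal R_n^0(G)\le\mathcal R_n(G)\le\widetilde{\mathcal R}_n(G)$.

## 3. Estimation of $\kappa_G$ with known and unknown margins

### 3.1. Known margins

As a benchmark we need a version of (1) that covers all estimators and all $G$. Define $K_n=K_n(G)>0$ by
$$K_n^2=\frac1n\int_{1/n}^1q(u)^4\,du+\Big(\int_0^{1/n}q(u)^2\,du\Big)^2 .$$

**Proposition 1 (Minimax risk with known margins).** *For every $G\in\mathcal G$, we have $\mathcal R_n^0(G)\asymp K_n^2$. Moreover, $1\lesssim nK_n^2\le\mathbb E_G[X^4]/2$, and $nK_n^2\to\mathbb E_G[X^4]/2\in(0,\infty]$ as $n\to\infty$.*

The upper bound is the usual truncation argument for a mean. The lower bound perturbs the equal mixture of the comonotonicity and counter-monotonicity copulas, which is the worst case found in [11].

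### 3.2. Unknown margins

For a measurable function $f$ on $(0,1)$, let $f^*$ be the nonincreasing rearrangement of $|f|$, and put
$$\|f\|_G=\int_0^1f^*(u)q(u)\,du=\max_{C\in\mathcal C_2}\mathbb E_C\big[|f(U)|\,q(V)\big].$$
The second equality is the Hardy–Littlewood rearrangement inequality [7], with the maximum attained when $|f(U)|$ and $q(V)$ are comonotone. In particular, this Lorentz norm is monotone in $|f|$ and satisfies the triangle inequality.

A pseudo-observation at level $u$ has an error of order $\sqrt{u/n}$. This suggests the following modulus, whose variable step is of the kind used by Ditzian and Totik [3].

**Definition 3 (Modulus of $G$).** For $h>0$, let $\phi_h(u)=(\sqrt u+h)^2$ and
$$\omega_G(h)=\|q-q\circ\phi_h\|_G .$$

**Proposition 2 (Basic properties of $\omega_G$).** *Let $G\in\mathcal G$ and $w_h(u)=\min(1,h/\sqrt u)$.*

1. *Let $L\ge1$. If $\psi:(0,1)\to(0,\infty)$ satisfies $\psi(y)-\psi(x)\ge(y-x)/L$ for all $x<y$, then $\|f\circ\psi\|_G\le L\|f\|_G$.*
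2. *The function $\omega_G$ is nondecreasing and subadditive.*
3. *If $r\ge1$ and $g\in L^r(0,1)$ is nonnegative and nonincreasing, then $\int(g-g\circ\phi_h)^r\le\int g^rw_h$.*
4. *It holds that $\int q^2w_h\le2\omega_G(h)$.*

The next result requires no condition on $G$ beyond $G\in\mathcal G$.

**Proposition 3 (Minimax risk with unknown margins).** *For every $G\in\mathcal G$,*
$$\omega_G\Big(\frac1{\sqrt{n\log n}}\Big)^2\lesssim\mathcal R_n(G)\le\widetilde{\mathcal R}_n(G)\lesssim\omega_G\Big(\frac1{\sqrt n}\Big)^2. \tag{3}$$

By subadditivity, the two outer terms differ by a factor of at most $4\log n$. The rank estimator is therefore minimax up to a logarithmic factor for every $G$. Each outer term gives the exact order for some $G$; see Remark 1.

At a single quantile there is a lower bound without the logarithm.

**Proposition 4 (Local lower bound).** *Let $G\in\mathcal G$, $1/n\le s\le1/2$ and $\delta=\frac14\sqrt{s/n}$. Then*
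$$\mathcal R_n(G)\gtrsim\{q(s-\delta)-q(s)\}^2\Big(\int_0^\delta q(u)\,du\Big)^2.$$

## 4. The fourth-moment criterion under unknown margins

### 4.1. Worst risk for a given fourth moment

**Proposition 5 (Worst risk given $\operatorname{Var}_G(X^2)$).** *For $0\le v\le n-2$,*
$$\sup\{\mathcal R_n(G):G\in\mathcal G,\ \operatorname{Var}_G(X^2)=v\}\asymp\frac1n+\frac{v^{1/2}(1+v)^{1/4}}{n^{3/4}}.$$
*The same holds for $\widetilde{\mathcal R}_n$. The order is attained by a distribution with at most five atoms, which depends on $n$ and $v$.*

The value $v=0$ corresponds to Blomqvist's beta. It is the only fixed value of $\operatorname{Var}_G(X^2)$ that by itself guarantees a risk of order $1/n$.

For $v=1$, comparison with (1) shows a loss of order $n^{1/4}$. No distribution loses more, even if its fourth moment is infinite.

**Proposition 6 (Largest cost of unknown margins).** *It holds that*
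$$\sup_{G\in\mathcal G}\frac{\mathcal R_n(G)}{\mathcal R_n^0(G)}\asymp\sup_{G\in\mathcal G}\frac{\widetilde{\mathcal R}_n(G)}{\mathcal R_n^0(G)}\asymp n^{1/4}.$$

### 4.2. Unimodal distributions

We call $G\in\mathcal G$ unimodal if its distribution function is concave on $[0,\infty)$. Examples are the standardized uniform, normal, logistic and Student $t$ distributions.

**Proposition 7 (Risks for unimodal $G$).** *If $G\in\mathcal G$ is unimodal, then*
$$\mathcal R_n^0(G)\asymp\mathcal R_n(G)\asymp\widetilde{\mathcal R}_n(G)\asymp K_n(G)^2 .$$

Together with Proposition 1, this recovers (1) up to absolute constants.

**Corollary 1 (Fourth-moment criterion for unimodal $G$).** *If $G\in\mathcal G$ is unimodal, then*
$$\widetilde{\mathcal R}_n(G)\lesssim\frac{\mathbb E_G[X^4]}n,\qquad\liminf_{n\to\infty}n\mathcal R_n(G)\gtrsim\mathbb E_G[X^4].$$
*In particular, $\mathcal R_n(G)=O(1/n)$ if and only if $\mathbb E_G[X^4]<\infty$.*

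**Remark 1 (Sharpness of Proposition 3).** If $G$ has bounded support, Proposition 2 Part 3 gives
$$\omega_G(h)\le q(0+)\int qw_h\le2h\,q(0+)^2. \tag{4}$$
Since $\mathcal R_n(G)\gtrsim1/n$, the upper bound in (3) then has the correct order.

For the Student $t$ distribution with four degrees of freedom, $q(u)$ is of order $u^{-1/4}$ near zero. Proposition 7 gives $\mathcal R_n(G)\asymp(\log n)/n$, and Proposition 2 Part 4 gives $\omega_G(h)\gtrsim h\log(1/h)$ for $h\le1/8$. In this case the lower bound in (3) has the correct order.

### 4.3. Distributions with a gap

When the support of $G$ has a gap, no tail condition short of boundedness suffices.

**Corollary 2 (Distributions with a gap).** *Suppose that the support of $G\in\mathcal G$ is not an interval. If it is bounded, then $\mathcal R_n(G)\asymp_G1/n$. If it is unbounded, then $n\mathcal R_n(G)\to\infty$.*

**Example 1 (Rates for fixed distributions).** All distributions below are scaled to have variance one.

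1. *Symmetric Pareto.* Let $q(u)=cu^{-1/\alpha}$ for $u<1/2$, where $\alpha>2$. Then
$$\mathcal R_n(G)\asymp_G\begin{cases}n^{-1+1/\alpha},&\alpha\ge3,\\ n^{-2+4/\alpha},&2<\alpha\le3.\end{cases}$$
With known margins the order is $n^{-1}$ for $\alpha>4$, $(\log n)/n$ for $\alpha=4$ and $n^{-2+4/\alpha}$ for $\alpha<4$. Unknown margins therefore change the rate exactly when $\alpha>3$.

2. *Near Blomqvist's beta.* Let $\alpha>4$, and let $q(u)$ be proportional to $1+\varepsilon u^{-1/\alpha}$ for $u<1/2$. Then $\operatorname{Var}_G(X^2)\to0$ as $\varepsilon\downarrow0$, but $\mathcal R_n(G)\gtrsim_Gn^{-1+1/\alpha}$ for each $\varepsilon>0$. For small $\varepsilon$ the fourth-moment criterion prefers this measure to Spearman's rho, whose risk is of order $1/n$.

3. *Rounded normal.* If $G$ is the law of a standard normal variable rounded to the nearest integer, then $\mathcal R_n(G)\asymp(\log n)/n$.

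4. *An analytic density.* If $G$ has density proportional to $x^6/(1+x^2)^6$, then its fourth moment is finite and $\mathcal R_n(G)\gtrsim n^{-33/35}$. A slow rate thus needs neither atoms nor a gap.

For the rank estimator, the slow rate also appears at a fixed copula, where the limit is not normal.

**Proposition 8 (A non-normal limit).** *Let $G$ be the symmetric Pareto distribution of Example 1 with $\alpha>4$, and let $C$ be the copula of $(U,\ U+1/2\bmod1)$ for uniform $U$. Then*
$$n^{(\alpha-1)/(2\alpha)}\{\tilde\kappa_G-\kappa_G(C)\}\xrightarrow{d}\frac{2(\alpha-2)}{\alpha-1}\,|Z|^{1-1/\alpha},\qquad Z\sim\mathrm N(0,1).$$

## 5. Concluding remarks and discussion

With known margins, the minimax risk for $\kappa_G$ is determined by truncated moments of $G$. With unknown margins it also depends on how steep $G^{-1}$ is, because a copula can pair the steep parts with the tails. Unimodality limits this effect to a constant factor. In general the factor can reach, but not exceed, the order $n^{1/4}$.

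Three limitations remain.

- For general $G$, the bounds in (3) differ by a factor of up to order $\log n$. Propositions 5–7 have no such gap.
- The constants are not sharp, so the results do not rank two measures that share the rate $1/n$.
- The risks are taken over all copulas, and the lower bounds pair a narrow range of one variable with a tail of the other. Faster rates may hold over classes of smooth or stochastically increasing copulas.

## 6. Proofs

We begin with three facts that are used repeatedly.

*Two-point bound.* Our lower bounds use Le Cam's two-point method with the Hellinger distance, as in [4]. Let $H_0,H_1$ belong to the model and have parameter values $\kappa_0,\kappa_1$. Suppose that $d^2=\int(\sqrt{dH_0}-\sqrt{dH_1})^2\le16/n$. The densities $p_0,p_1$ of their $n$-fold products satisfy $\int\sqrt{p_0p_1}=(1-d^2/2)^n\ge e^{-16}$. For any estimator $T$, the Cauchy–Schwarz inequality gives
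$$e^{-16}|\kappa_1-\kappa_0|\le\int(|T-\kappa_0|+|T-\kappa_1|)\sqrt{p_0p_1}\le2\max_{j=0,1}\{\mathbb E_{H_j}(T-\kappa_j)^2\}^{1/2}. \tag{5}$$
To bound $d^2$ we use $(\sqrt{1+x}-1)^2\le\min(|x|,x^2)$ for $x\ge-1$.

*Reduction to one corner.* Ranks are almost surely unchanged by the marginal probability transforms. For upper bounds we may therefore assume that the sample $(U_i,V_i)$ comes from $C$. Put
$$\theta=\mathbb E[q(U)q(V)],\qquad\hat\theta=\frac1n\sum_{i=1}^nq(\hat U_i)q(\hat V_i).$$
Expanding $J(u)J(v)$ writes $\tilde\kappa_G-\kappa_G$ as a signed sum of four errors $\hat\theta-\theta$, one for each reflection of the sample. Hence
$$\widetilde{\mathcal R}_n(G)^{1/2}\le4\sup_{C\in\mathcal C_2}\|\hat\theta-\theta\|_2. \tag{6}$$

*Truncation.* If $0\le g\le q$ and $g=q$ on $[1/n,1)$, then
$$0\le\theta-\mathbb E[g(U)g(V)]\le2\|q-g\|_G\le2\int_0^{1/n}q^2\le2K_n. \tag{7}$$
Since $q(1/n)^2\le n\int_0^{1/n}q^2$, the choice $\bar q=\min\{q,q(1/n)\}$ also satisfies
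$$\|\bar q\|_\infty^2\le nK_n,\qquad\|\bar q\|_4^4\le nK_n^2. \tag{8}$$

**Proof of Proposition 1.** Estimate $\theta$ by $n^{-1}\sum_i\bar q(U_i)\bar q(V_i)$. By (7) and (8), its bias is at most $2K_n$ and its variance is at most $\|\bar q\|_4^4/n\le K_n^2$. Combining the four reflections gives $\mathcal R_n^0(G)\lesssim K_n^2$.

For the lower bound, let $m=1$ on $(0,1/n)$ and $m=q^2/(nK_n)$ on $[1/n,1/2]$. Then $0\le m\le1$ by (8), and $\int m^2\le2/n$. Since $\int_0^{1/n}q^2\le K_n$, we also have $\int mq^2\ge K_n$.

Let $U$ be uniform and $Y=\min(U,1-U)$. Given $U$, set $V=U$ with probability $\{1+m(Y)\}/2$, and $V=1-U$ otherwise. By symmetry $V$ is uniform, so this defines a copula $C_m$. Let $C_0$ be the copula obtained with $m=0$. Then $C_m$ has density $1\pm m(Y)$ with respect to $C_0$, so $d^2\le2\int m^2\le4/n$. Moreover,
$$\kappa_G(C_m)-\kappa_G(C_0)=2\int mq^2\ge2K_n.$$
Now (5) gives $\mathcal R_n^0(G)\gtrsim K_n^2$.

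Finally, the Cauchy–Schwarz inequality gives $1/2=\int q^2\le(1+\sqrt n)K_n$ and $\int_{1/n}^1q^4\le nK_n^2\le\int_0^1q^4$. The remaining claims follow. ∎

**Proof of Proposition 2.**

1) The preimage under $\psi$ of a set of measure $t$ has measure at most $Lt$. Hence $(f\circ\psi)^*(u)\le f^*(u/L)$, and
$$\|f\circ\psi\|_G\le L\int f^*(u)q(Lu)\,du\le L\|f\|_G.$$

2) Monotonicity is clear. For subadditivity, write
$$q-q\circ\phi_{h+h'}=(q-q\circ\phi_h)+(q-q\circ\phi_{h'})\circ\phi_h .$$
Since $\phi_h'\ge1$, Part 1 applies with $L=1$.

3) For integrable $f$, the substitution $x=\phi_h(u)$ gives $\int(f-f\circ\phi_h)=\int fw_h$. Take $f=g^r$ and use $(a-b)^r\le a^r-b^r$ for $a\ge b\ge0$.

4) By the same identity,
$$\int q^2w_h=\int(q^2-q^2\circ\phi_h)\le2\int q\,(q-q\circ\phi_h)\le2\omega_G(h).\qquad∎$$

**Proof of Proposition 3.**

*Step 1: perturbing one margin.* Let $F_0$ be the standard uniform distribution function. Call a distribution function $F$ *admissible* if $F(u)\ge u$ on $[0,1]$ and $2F-F_0$ is a distribution function with a density $p$ satisfying
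$$\int_{\mathbb R}(\sqrt p-\mathbf 1_{(0,1)})^2\le16/n .$$
We claim that every admissible $F$ satisfies
$$\mathcal R_n(G)\gtrsim\|q-q\circ F\|_G^2. \tag{9}$$

Put $f=q-q\circ F\ge0$, and choose uniform variables $U,U'$ with $\mathbb E[f(U)q(U')]=\|f\|_G$. Define $(Z_1,Z_2)\sim H_F$ as an equal mixture of two components:

- in the first, $(Z_1,Z_2)=(U,1-U'/2)$;
- in the second, $Z_1$ has density $p$, and $Z_2$ is independent of $Z_1$ and uniform on $(0,1/2)$.

The margins of $H_F$ are $F$ and $F_0$. Define $H_{F_0}$ in the same way, with the same pair $(U,U')$. The components have disjoint ranges of $Z_2$ and only the second one changes, so $d^2(H_F,H_{F_0})\le8/n$.

Let $\mu=2\int q$. Since $\mathbb E[J(F(Z_1))]=0$, adding $\mu$ to $J(Z_2)$ does not change the mean of the product of the scores. In the second component, $J(Z_2)+\mu$ is centered and independent of $Z_1$. Therefore
$$\kappa_G(C_{H_F})=\tfrac12\mathbb E\big[J(F(U))\{q(U'/2)+\mu\}\big],$$
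and likewise for $F_0$. We have $J\circ F-J\ge f$ and $q(U'/2)+\mu\ge q(U')$. The two parameter values thus differ by at least $\|f\|_G/2$, and (5) proves (9).

*Step 2: the lower bound.* Let $h=(n\log n)^{-1/2}\le1/8$. Set $F=\phi_h$ on $[0,1/2]$, and interpolate linearly to $F(-1)=0$ and $F(1)=1$. Then
$$p(u)=\begin{cases}2h^2,&-1<u<0,\\ 1+2h/\sqrt u,&0<u<1/2,\\ 1-4(\sqrt2h+h^2),&1/2<u<1,\end{cases}$$
which is nonnegative. Splitting the middle range at $h^2$ gives
$$\int(\sqrt p-\mathbf 1_{(0,1)})^2\le2h^2+4h^2+4h^2\log(1/h^2)+20h^2\le16/n,$$
because $\log n\ge4$ and $\log(1/h^2)\le2\log n$. Thus $F$ is admissible. Since $q\circ F=q\circ\phi_h$ on $(0,1)$, the lower bound follows from (9).

*Step 3: decomposing the error.* From now on let $h=n^{-1/2}$. Let $\nu$ be the measure on $(0,1/2]$ with $q(u)=\nu((u,1/2])$. Then
$$\hat\theta-\theta=\iint\{\hat C(s,t)-C(s,t)\}\,\nu(ds)\nu(dt),\qquad\hat C(s,t)=\frac1n\sum_i\mathbf 1\{\hat U_i<s,\hat V_i<t\}.$$
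Put $k(s)=\lceil(n+1)s\rceil-1$, so that $|k(s)-ns|\le1$ and $k(s)\le2ns$. By symmetry it suffices to treat the region $t\le s$. If $t\le1/n$, then $|\hat C(s,t)-C(s,t)|\le2t$.

Suppose that $1/n<t\le s$. Let $C_n$ be the empirical distribution function of the $(U_i,V_i)$, and let $N_t=nC_n(1,t)$. Let $\xi_s$ be the $k(s)$th order statistic of the $U_i$, and $\eta_t$ the $k(t)$th order statistic of the $V_i$. Since $\hat C(s,t)=C_n(\xi_s,\eta_t)$,
$$|\hat C(s,t)-C(s,t)|\le\frac{|N_t-k(t)|}n+\sup_u|C_n(u,t)-C(u,t)|+|C(\xi_s,t)-C(s,t)|. \tag{10}$$
The first term on the right has $L^2$ norm at most $h\sqrt t+1/n\le2h\sqrt t$.

For the second term, condition on the set of indices with $V_i\le t$. The corresponding $U_i$ are i.i.d. with distribution function $C(\cdot,t)/t$. By the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [12], their Kolmogorov distance $D$ from this function exceeds $x$ with conditional probability at most $2e^{-2N_tx^2}$. Hence $\mathbb E[N_t^2D^2]\le\mathbb E[N_t]=nt$. The second term is at most $N_tD/n+|N_t/n-t|$, so its $L^2$ norm is also at most $2h\sqrt t$.

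Now $\min(t,h\sqrt t)\le\int_0^tw_h$ and $(\nu\otimes\nu)\{\min(s,t)>u\}=q(u)^2$. By Minkowski's inequality and Proposition 2 Part 4, the terms treated so far contribute at most
$$4\int q^2w_h\le8\omega_G(h)$$
to $\|\hat\theta-\theta\|_2$.

*Step 4: the displacement of the quantiles.* Let $m(u)=\mathbb E[q(V)\mid U=u]$. The integral of the last term of (10) against $\nu(dt)$, taken over all $t$, is $|\int_s^{\xi_s}m(u)\,du|$. By Minkowski's inequality, this term contributes at most
$$B=\int_0^1m(u)\int_{s>1/n}P(u,s)^{1/2}\,\nu(ds)\,du,$$
where $P(u,s)$ is the probability that $u$ lies between $s$ and $\xi_s$.

Let $N\sim\operatorname{Bin}(n,u)$. Then $P(u,s)\le\Pr(N\le ns)$ for $u>s$, and $P(u,s)\le\Pr(N\ge ns-1)$ for $u<s$. Kullback–Leibler divergence dominates squared Hellinger distance, so Chernoff's bound shows that the tail of $N$ beyond $nx$ has probability at most $\exp\{-n(\sqrt x-\sqrt u)^2\}$. As $\sqrt{s-1/n}\ge\sqrt s-h$, we obtain
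$$P(u,s)\le\exp\big\{-(|\sqrt u-\sqrt s|/h-1)_+^2\big\}.$$
Consequently,
$$B\le\sum_{l\ge1}e^{-(l-2)_+^2/2}\,\|f_l\|_G,\qquad f_l(u)=\nu\{s>h^2:|\sqrt s-\sqrt u|<lh\}.$$

Define $\psi$ by $\sqrt{\psi(u)}=\max\{\sqrt u-lh,\ \sqrt u/(l+1)\}$. The second entry is the larger one only when it is at most $h$. Hence every $s$ counted by $f_l(u)$ satisfies
$$\sqrt{\psi(u)}<\sqrt s<\sqrt{\psi(u)}+2lh,$$
and so $f_l\le(q-q\circ\phi_{2lh})\circ\psi$. Also $\psi'\ge(l+1)^{-2}$ almost everywhere. Proposition 2 Parts 1 and 2 give $\|f_l\|_G\le2l(l+1)^2\omega_G(h)$.

Summing over $l$ yields $B\lesssim\omega_G(h)$. With Step 3 and (6), this proves the upper bound. ∎

**Proof of Proposition 4.** Take $F(u)=u+2\delta\min\{2u/s,\,1,\,2(1-u)\}$ on $[0,1]$. Then $p=2F'-1\ge1-8\delta>0$ on $(0,1)$, and
$$\int_0^1(p-1)^2=32\delta^2/s+32\delta^2\le3/n,$$
so $F$ is admissible. Since $\delta\le s/4$, we have $F(u)=u+2\delta>s$ for $u\in(s-2\delta,s-\delta)$. On this interval of length $\delta$, it follows that $q-q\circ F\ge q(s-\delta)-q(s)$. Now apply (9). ∎

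**Proof of Proposition 5.**

*Upper bound.* Let $h=n^{-1/2}$ and $f=q-q\circ\phi_h$. We have $\int q^4\le1+v$ and $\int(q-1)_+^4\le\int_0^{1/2}(q^2-1)^2\le v$. Since $q\le1+(q-1)_+$, Hölder's inequality gives
$$\omega_G(h)\le\|f\|_1+v^{1/4}\|f\|_{4/3}.$$
By Proposition 2 Part 3 and Hölder's inequality, $\|f\|_1\le h\int q(u)u^{-1/2}du\lesssim h(1+v)^{1/4}$. Similarly, splitting the integral at $z=1/(1+v)$,
$$\begin{aligned}
\|f\|_{4/3}^{4/3}&\le h\int_0^1q(u)^{4/3}u^{-1/2}\,du\\
&\le h\Big(\int q^4\Big)^{1/3}\Big(\int_0^zu^{-3/4}du\Big)^{2/3}+h\Big(\int q^2\Big)^{2/3}\Big(\int_z^\infty u^{-3/2}du\Big)^{1/3}\\
&\lesssim h(1+v)^{1/6}.
\end{aligned}$$
Proposition 3 now gives
$$\widetilde{\mathcal R}_n(G)\lesssim(1+v)^{1/2}n^{-1}+v^{1/2}(1+v)^{1/4}n^{-3/4}.$$
This has the claimed order because $(1+v)^{1/2}\le1+v^{1/2}$.

*Lower bound.* The term $1/n$ is a lower bound for every $G$ by Proposition 1. For the other term, put
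$$s=\frac1{2+v},\qquad\delta=\frac14\sqrt{\frac sn},\qquad r=\frac\delta s,\qquad\gamma=\sqrt{r(1-r)vs}.$$
Then $1/n\le s\le1/2$, $r\le1/4$ and $\gamma/(1-r)\le1/\sqrt3$. Define $b\ge a>0$ by
$$b^2=\frac1{2s}\Big(1+\frac\gamma r\Big),\qquad a^2=\frac1{2s}\Big(1-\frac\gamma{1-r}\Big)\ge\frac1{5s}.$$
Let $G$ put mass $\delta$ on each of $\pm b$, mass $s-\delta$ on each of $\pm a$, and the remaining mass on zero. Then $\mathbb E_G[X^2]=1$ and
$$\mathbb E_G[X^4]=\frac1{2s}\Big(1+\frac{\gamma^2}{r(1-r)}\Big)=1+v.$$
Here $q=b$ on $(0,\delta)$, $q(s-\delta)=a$ and $q(s)=0$. Proposition 4 gives
$$\mathcal R_n(G)\gtrsim(ab\delta)^2\ge\frac{\gamma r}{10}\asymp r^{3/2}(vs)^{1/2}\asymp\frac{v^{1/2}(1+v)^{1/4}}{n^{3/4}}.\qquad∎$$

**Proof of Proposition 6.** The lower bound follows from (1) and Proposition 5 with $v=1$.

For the upper bound, let $h=n^{-1/2}$ and $f=\bar q-\bar q\circ\phi_h$. Then $q-q\circ\phi_h\le f+(q-\bar q)$ and $0\le f\le q(1/n)$. Hence
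$$\omega_G(h)\le\int f^*\bar q+q(1/n)\int_0^{1/n}q+\|q-\bar q\|_G\le\|f\|_{4/3}\|\bar q\|_4+2K_n.$$
Proposition 2 Part 3 and Hölder's inequality give
$$\|f\|_{4/3}^{4/3}\le h\int_0^1\bar q(u)^{4/3}u^{-1/2}\,du\lesssim h\|\bar q\|_4^{4/3}.$$
By (8), it follows that $\omega_G(h)\lesssim h^{3/4}\sqrt n\,K_n+K_n\lesssim n^{1/8}K_n$. Propositions 1 and 3 yield $\widetilde{\mathcal R}_n(G)\lesssim n^{1/4}\mathcal R_n^0(G)$. ∎

**Proof of Proposition 7.** By Proposition 1 and (6), it suffices to show that $\|\hat\theta-\theta\|_2\lesssim K_n$ for every copula. The epigraph of $q$ is $\{(u,x):x\ge0,\ G(x)\ge1-u\}$, so unimodality makes $q$ convex on $(0,1)$.

*Variance.* Put
$$a_k=q\Big(\frac k{n+1}\Big),\qquad d_k=a_k-a_{k+1},\qquad A_r=\frac1r\sum_{k=1}^ra_k.$$
Both $(a_k)$ and $(d_k)$ are nonnegative and nonincreasing. For $k\le r<n$ we have $a_k\ge(r-k+1)d_r$, and hence $rd_r\le2A_r$. For any injective map $\sigma$ into $\{1,\dots,n\}$, rearranging and then splitting the sum at $l=r$ gives
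$$\sum_{k=r}^{n-1}d_ka_{\sigma(k)}\le\sum_{l=1}^{n-r}d_{r+l-1}a_l\le rd_rA_r+a_r^2\le3A_r^2. \tag{11}$$

Delete observation $i$, and let $R_j',S_j'$ be the ranks in the remaining sample. Put $\hat\theta^{(i)}=n^{-1}\sum_{j\ne i}a_{R_j'}a_{S_j'}$. Then
$$n(\hat\theta^{(i)}-\hat\theta)=-a_{R_i}a_{S_i}+\sum_{j\ne i}(a_{R_j'}-a_{R_j})a_{S_j'}+\sum_{j\ne i}a_{R_j}(a_{S_j'}-a_{S_j}).$$
The two sums have the form of the left side of (11), with $r=R_i$ and $r=S_i$, and they vanish when $r=n$. The first term has the opposite sign and size at most $A_{R_i}A_{S_i}$. Therefore
$$n|\hat\theta^{(i)}-\hat\theta|\le3(A_{R_i}^2+A_{S_i}^2).$$

Since $\hat\theta^{(i)}$ does not depend on observation $i$, the Efron–Stein inequality [2, Theorem 3.1] gives $\operatorname{Var}\hat\theta\le\sum_i\mathbb E(\hat\theta-\hat\theta^{(i)})^2$. Hardy's inequality [7] states that $\sum A_r^4\le(4/3)^4\sum a_r^4$. Together they yield
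$$\operatorname{Var}\hat\theta\le\frac{36}{n^2}\sum_{r=1}^nA_r^4\lesssim\frac1{n^2}\sum_{r=1}^na_r^4\lesssim K_n^2 .$$
The last step uses $a_2^2\le a_1^2\le(n+1)K_n$ and $\sum_{r\ge3}a_r^4\le(n+1)\int_{1/n}^1q^4$.

*Bias.* Let $u_0=1/(n+1)$. Define $g$ by replacing $q$ on $[0,u_0]$ with its right tangent at $u_0$. Then $g$ is convex and nonincreasing, $0\le g\le q$, and
$$g(0)^2\le4q(u_0/2)^2\le8(n+1)K_n. \tag{12}$$
Replacing $q$ by $g$ leaves $\hat\theta$ unchanged, and by (7) it changes $\theta$ by at most $2K_n$. Moreover, there is a finite measure $\lambda$ on $[u_0,1/2]$ with
$$g(u)=\int(s-u)_+\,\lambda(ds),\qquad g(0)=\int s\,\lambda(ds).$$

For $s\in[u_0,1/2]$, put $e_s=(s-\hat U_1)_+-(s-U_1)_+$. Given $(U_1,V_1)=(u,v)$, the rank $R_1$ has the law of $1+\operatorname{Bin}(n-1,u)$, which does not depend on $v$. Hence
$$\mathbb E[\hat U_1\mid U_1=u]\le u+\frac1n,\qquad\mathbb E[(\hat U_1-u)^2\mid U_1=u]\le\frac un+\frac1{n^2}.$$
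Jensen's inequality gives $\mathbb E[e_s\mid U_1]\ge-n^{-1}\mathbf 1\{U_1<s\}$. Comparing a sum with an integral gives
$$\mathbb E[e_s]=\frac1n\sum_{k=1}^n\Big(s-\frac k{n+1}\Big)_+-\frac{s^2}2\le\frac{s^2}{2n}.$$
These two bounds imply $\|\mathbb E[e_s\mid U_1]\|_1\le3s/n$.

Given $R_1$, the variable $U_1$ has a beta distribution with mean $\hat U_1$ and variance at most $\hat U_1/n$. Also $\Pr(\hat U_1<s)\le2s$. Therefore
$$\mathbb E[e_s^2]\le\mathbb E\big[(\hat U_1-U_1)^2(\mathbf 1\{U_1<s\}+\mathbf 1\{\hat U_1<s\})\big]\le s\Big(\frac sn+\frac1{n^2}\Big)+\frac{2s^2}n\le\frac{5s^2}n .$$

Integrating against $\lambda$ shows that $e=g(\hat U_1)-g(U_1)$ satisfies
$$\|\mathbb E[e\mid U_1,V_1]\|_1\le3g(0)/n,\qquad\|e\|_2^2\le5g(0)^2/n.$$
The same holds for $e'=g(\hat V_1)-g(V_1)$. By (12),
$$\big|\mathbb E\hat\theta-\mathbb E[g(U_1)g(V_1)]\big|=\big|\mathbb E[e\,g(V_1)+e'g(U_1)+ee']\big|\le\frac{11g(0)^2}n\lesssim K_n.\qquad∎$$

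**Proof of Corollary 2.** The bounded case follows from (4) and Propositions 1 and 3.

If the support is not an interval, then $q$ has a jump of some size $a>0$ at some $s\in(0,1/2]$. For $n\ge1/s$, Proposition 4 gives
$$n\mathcal R_n(G)\gtrsim a^2s\,q\big(\tfrac14\sqrt{s/n}\big)^2.$$
This tends to infinity when the support is unbounded. ∎

**Proof of the claims in Example 1.**

1) We have
$$q(u)-q(\phi_h(u))\lesssim_Gu^{-1/\alpha}w_h(u)+\mathbf 1\{u<1/2\le\phi_h(u)\}.$$
The first term is nonincreasing, and the second is the indicator of an interval of length at most $2h$. For $h\le1/8$, it follows that
$$\omega_G(h)\lesssim_G\int_0^1u^{-2/\alpha}w_h(u)\,du+h^{1-1/\alpha}\lesssim_Gh^{2-4/\alpha}+h^{1-1/\alpha}.$$
Proposition 3 gives the upper bound. The matching lower bounds come from Proposition 4 with $s=1/2$, and from Proposition 1 with $K_n\ge\int_0^{1/n}q^2$. Evaluating $K_n$ gives the rates with known margins.

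2) As $\varepsilon\downarrow0$, we have $q\to\mathbf 1_{(0,1/2)}$ in $L^4$, so $\operatorname{Var}_G(X^2)\to0$. The lower bound is Proposition 4 with $s=1/2$.

3) Here $q=c\sum_{k\ge1}\mathbf 1_{(0,s_k)}$, where $s_k=\Pr(Z>k-1/2)$ for $Z\sim\mathrm N(0,1)$. Near zero, $q(u)$ is of order $\sqrt{\log(1/u)}$. For $h\le1/8$, the triangle inequality gives
$$\omega_G(h)\le c\sum_{k\ge1}\int_0^{2h\sqrt{s_k}}q\lesssim h\sum_{k\ge1}\sqrt{s_k\log\{1/(h\sqrt{s_k})\}}\lesssim h\sqrt{\log(1/h)}.$$
Apply Proposition 3, and Proposition 4 with $s=s_1$.

4) For small $\delta$, we have $q(1/2-\delta)\asymp\delta^{1/7}$ and $\int_0^\delta q\asymp\delta^{4/5}$. Apply Proposition 4 with $s=1/2$. ∎

**Proof of Proposition 8.** Put $b=1/\alpha<1/4$. Then $q(u)=cu^{-b}$ on $(0,1/2)$, with $c^2=(1-2b)2^{-2b}$. Let $J_n$ equal $J(k/(n+1))$ on the cell $((k-1)/n,k/n)$, which contains $k/(n+1)$. Extend $J$ and $J_n$ with period one, and define the even periodic functions
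$$\Gamma(x)=\int_0^1J(u)J(u+x)\,du,\qquad\Gamma_n(x)=\int_0^1J_n(u)J_n(u+x)\,du.$$
Let $N=\#\{i:U_i<1/2\}$. Then $S_i\equiv R_i-N\pmod n$, so $\tilde\kappa_G=\Gamma_n(N/n)$. Also $\kappa_G(C)=\Gamma(1/2)$.

The oscillations of $J$ on the interior cells sum to at most $2q(1/n)$. Integrating directly on the two end cells, we obtain $\|J_n-J\|_{4/3}=O(n^{b-3/4})$. The norms $\|J_n\|_4$ are bounded, so Hölder's inequality gives $\sup|\Gamma_n-\Gamma|=o(n^{-1/2})$.

Let $I(z)=\int_0^zu^{-b}(z-u)^{-b}du=z^{1-2b}I(1)$. For $0<y<1/4$, split the integral defining $\Gamma(1/2-y)$ at $y$, $1/2$ and $1/2+y$. This gives
$$c^{-2}\,\Gamma(\tfrac12\pm y)=2\int_0^yu^{-b}\big\{(\tfrac12-y+u)^{-b}+(\tfrac12+y-u)^{-b}\big\}\,du-I(\tfrac12+y)-I(\tfrac12-y).$$
Consequently,
$$\Gamma(\tfrac12\pm y)-\Gamma(\tfrac12)=\frac{4c^22^b}{1-b}\,y^{1-b}+O(y).$$
Since $\sqrt n(N/n-1/2)\xrightarrow{d}Z/2$, the limit in distribution of $n^{(1-b)/2}\{\tilde\kappa_G-\kappa_G(C)\}$ is
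$$\frac{4c^22^b}{1-b}\Big|\frac Z2\Big|^{1-b}=\frac{2(1-2b)}{1-b}\,|Z|^{1-b},$$
as claimed. ∎
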